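\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{oldthm}{Theorem}
\renewcommand{\theoldthm}{\Alph{oldthm}}
\numberwithin{equation}{section}

\title[Small Resources and Arbitrary Dispersal]{Optimal Resources in a One-Dimensional Logistic Model with Small Mean Resource and Arbitrary Dispersal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the resource distributions $0\le m\le1$ of mean $m_0$ that maximize the equilibrium population of the diffusive logistic equation on an interval $\Omega$ with Neumann conditions. Heo and Lee showed that they are concentrated at an endpoint when $m_0$ is below an unspecified threshold depending on $|\Omega|$ and the dispersal rate $\mu$. For $m_0$ below an absolute constant, we find all optimal controls for every $\mu>0$. Each consists of $k$ identical blocks joined by reflection, and $k$ increases by one at critical dispersal rates whose asymptotics we compute. It follows that the best threshold in the theorem of Heo and Lee is asymptotic to $(2\sqrt3\pi)^{1/3}(\mu/|\Omega|^2)^{2/3}$ as $\mu/|\Omega|^2\to0$. For arbitrary $m_0\in(0,1)$, we show that concentration is optimal for $\mu\ge9000\,m_0^{3/2}(1-m_0)^2|\Omega|^2$, and that this condition is sharp up to the numerical factor.
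\end{abstract}
\maketitle

\section{Introduction}

\noindent\textit{1.1.\ Problem Statement}
\smallskip

Let $\Omega=(0,|\Omega|)$ be a bounded interval. The equilibrium density of a species with dispersal rate $\mu>0$ and resource $m$ solves
\begin{equation}\label{eq}
\begin{cases}
\mu\theta''+\theta(m-\theta)=0&\text{in }\Omega,\\
\theta'=0&\text{on }\partial\Omega.
\end{cases}
\end{equation}
The following result goes back to Cantrell and Cosner \cite{CC}; see also \cite[Section 1.1]{MNP20}.

\begin{oldthm}\label{unique}
If $m\in L^\infty(\Omega)$, $m\ge0$ and $m\not\equiv0$, then \eqref{eq} has exactly one solution $\theta_{m,\mu}\in W^{2,\infty}(\Omega)$ that is positive on $\bar\Omega$.
\end{oldthm}

For $m_0\in(0,1)$, set
\[
F_\mu(m):=\int_\Omega\theta_{m,\mu},\qquad
\mathcal M(\Omega):=\Big\{m\in L^\infty(\Omega):0\le m\le1,\ \int_\Omega m=m_0|\Omega|\Big\}.
\]
Lou \cite{L08} asked for the optimal controls of the problem
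\begin{equation}\label{opt}
\sup_{m\in\mathcal M(\Omega)}F_\mu(m).
\end{equation}
Their existence follows from the direct method \cite{DFLLY,MNP22}. Their bang-bang property was proved in \cite{MNP22}, after partial results in \cite{NY,MNP20}.

\begin{oldthm}\label{exist}
Problem \eqref{opt} has an optimal control, and each optimal control is a characteristic function.
\end{oldthm}

Bai, He and Li \cite{BHL} proved the following bound, which Ni had conjectured.

\begin{oldthm}\label{three}
$F_\mu(m)<3m_0|\Omega|$ for all $\mu>0$ and $m\in\mathcal M(\Omega)$.
\end{oldthm}

We call $\chi_{(0,m_0|\Omega|)}$ and its mirror image the \emph{concentrated} resources. Whether they are optimal depends on $\mu$. Part (i) below is due to Mazari, Nadin and Privat \cite{MNP20}. Part (ii) was proved by the same authors in \cite{MNP22}, and quantifies a result of Mazari and Ruiz-Balet \cite{MR}.

\begin{oldthm}\label{large}
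Fix $\Omega$ and $m_0$.
\begin{enumerate}
\item[(i)] If $\mu$ is large enough, every optimal control is concentrated.
\item[(ii)] If $\mu$ is small enough, the $BV$ norm of every optimal control is at least a positive constant, independent of $\mu$, times $\mu^{-1/2}$.
\end{enumerate}
\end{oldthm}

Nadin \cite{N} studied a variant of \eqref{opt} with a penalty in place of the integral constraint. He showed that its maximizers are in $BV$, and that they are periodic along a sequence of dispersal rates tending to zero. The work closest to ours is that of Heo and Lee \cite{HL}, who fix $\mu$ and take $m_0$ small.

\begin{oldthm}\label{heolee}
There is $m_1(|\Omega|,\mu)>0$ such that every optimal control is concentrated whenever $m_0<m_1$.
\end{oldthm}

Their proof uses a power series which is shown to converge for $m_0$ below a small multiple of $\mu/|\Omega|^2$. It leaves open how large $m_1$ can be, and what the optimal controls are once $m_0$ exceeds it.

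\smallskip
\noindent\textit{1.2.\ Main Results}
\smallskip

For an integer $k\ge1$, put $d=|\Omega|/k$. Let $\chi_k^+$ and $\chi_k^-$ be the characteristic functions of
\[
\{x\in\Omega:\operatorname{dist}(x,2d\mathbb Z)<m_0d\}
\quad\text{and}\quad
\{x\in\Omega:\operatorname{dist}(x,d+2d\mathbb Z)<m_0d\}.
\]
Each is made of $k$ copies of a concentrated resource, with neighboring copies mirror images of each other. In particular, $\chi_1^\pm$ are the concentrated resources. We identify functions that agree almost everywhere. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}[Optimal controls for all dispersal rates]\label{main}
There is an absolute constant $m_*>0$ with the following property. For every $\Omega$ and every $m_0\in(0,m_*)$, there are numbers $\infty=\mu_0>\mu_1>\mu_2>\cdots$, tending to $0$, such that for every $\mu>0$ the set of optimal controls of \eqref{opt} is
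\[
\{\chi_k^+,\ \chi_k^-:\ k\ge1,\ \mu_k\le\mu\le\mu_{k-1}\}.
\]
Uniformly in $k\ge1$,
\begin{equation}\label{muk}
\mu_k=\Big(\frac{2}{\sqrt3\pi}\Big)^{1/2}\frac{m_0^{3/2}|\Omega|^2}{k(k+1)}\big(1+O(\sqrt{m_0})\big).
\end{equation}
Moreover,
\begin{equation}\label{value}
\max_{\mu>0}\ \max_{m\in\mathcal M(\Omega)}\frac{F_\mu(m)}{m_0|\Omega|}=3-\big(8\sqrt3\pi\,m_0\big)^{1/2}+O(m_0).
\end{equation}
\end{theorem}

Thus, for $m_0<m_*$, there are four optimal controls at each critical rate and two at every other rate. Formula \eqref{value} gives the first correction to Theorem \ref{three}. The next result needs no smallness of $m_0$, and makes both Theorem \ref{large}(i) and Theorem \ref{heolee} explicit.

\begin{theorem}[Range of concentration]\label{conc}
Let $m_0\in(0,1)$.
\begin{enumerate}
\item[(i)] The optimal controls are exactly $\chi_1^\pm$ if
\[
m_0\le\tfrac1{32}\ \text{ and }\ \mu\ge\sqrt8\,m_0^{3/2}|\Omega|^2,
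\qquad\text{or if}\qquad \mu\ge49(1-m_0)^2|\Omega|^2.
\]
In particular, this holds whenever $\mu\ge9000\,m_0^{3/2}(1-m_0)^2|\Omega|^2$.
\item[(ii)] There is an absolute constant $\varepsilon_*>0$ such that $\chi_1^\pm$ are not optimal if $\mu\le\varepsilon_*m_0^{3/2}(1-m_0)^2|\Omega|^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp threshold]\label{sharp}
Let $m_1\le1$ be the largest number for which Theorem \ref{heolee} holds, and let $\nu=\mu/|\Omega|^2$. Then $m_1\ge\min\{\frac1{32},\frac12\nu^{2/3}\}$ for all $\nu>0$, and
\[
m_1=(2\sqrt3\pi)^{1/3}\nu^{2/3}\big(1+O(\nu^{1/3})\big)\qquad\text{as }\nu\to0.
\]
\end{corollary}

We do not compute $m_*$. For $m_0\ge m_*$, we identify the optimal controls only in the range of Theorem \ref{conc}(i).

Two ideas are taken from \cite{HL}: cutting the population into monotone blocks, and measuring each block by an advantage function $H(l,b)$ of its length and its resource. In Section 2 we obtain such a decomposition without assuming $m\in BV$, and pass to a relaxed problem in which the blocks need not fit together. In Section 3, two differential inequalities for $H$ replace the power series of \cite{HL,MNP20}. In Section 4 we show that $H(l,b)\approx2b-2b^3-\sqrt3\pi/l$ when $b$ is small and $bl$ is large. When $m_0$ is small, any two blocks of a relaxed optimum lie in a rectangle on which $H$ is strictly concave, and so they are equal. Of the results quoted above, the proofs use only Theorem \ref{unique} and the existence part of Theorem \ref{exist}.

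\section{Block Decomposition}

In this section we reduce \eqref{opt} to a problem about families of blocks. Set
\[
L=|\Omega|/\sqrt\mu,\qquad B=m_0L.
\]
After the change of variable $x\mapsto x/\sqrt\mu$, we have
\begin{equation}\label{res}
\theta''+\theta(m-\theta)=0\ \text{ in }(0,L),\qquad\theta'(0)=\theta'(L)=0,
\end{equation}
with $\int_0^Lm=B$ and $F_\mu(m)=\sqrt\mu\int_0^L\theta$. The maximum principle gives $0<\theta<1$ on $[0,L]$. The functions
\[
u:=\theta'/\theta,\qquad r:=2\theta-3u^2
\]
satisfy
\begin{equation}\label{ur}
u'=\theta-u^2-m,\qquad(\theta^2r)'=6m\theta\theta'.
\end{equation}
In particular, $\int(\theta-m)=\int u^2$ between any two zeros of $u$, which is Lou's identity \cite{L06}.

We also use the adjoint state, as in \cite{DFLLY,MNP20}. The operator $-\partial_x^2+\theta-m$ has principal Neumann eigenvalue $0$, so that of $-\partial_x^2+2\theta-m$ is positive. Hence
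\[
-p''+(2\theta-m)p=1,\qquad p'(0)=p'(L)=0
\]
has a unique solution, and $p>0$. Put $\varphi:=\theta p$. By the implicit function theorem, $m\mapsto\theta$ is locally $C^1$ from $L^1$ to $W^{2,1}$. Testing the linearized equation with $p$ gives
\begin{equation}\label{dF}
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int_0^L\theta_{m+\varepsilon\dot m}=\int_0^L\varphi\,\dot m.
\end{equation}
Finally, put $\psi:=\theta p'-\theta'p$. Direct differentiation gives
\begin{gather}
\psi'=\theta(\varphi-1),\qquad\varphi'=\psi+2u\varphi,\label{psi}\\
\big(\theta'p'+\theta(1-\varphi)\big)'=-m\varphi'.\label{ham}
\end{gather}

A \emph{block} is a pair $(l,b)$ with $0<b<l$, and we always write $c=l-b$. Let $\theta_{l,b}$ be the positive solution of \eqref{res} on $(0,l)$ with $m=\chi_{(c,l)}$. The advantage function of \cite{HL} is
\[
H(l,b):=\int_0^l\theta_{l,b}-b=\int_0^lu^2.
\]
When a block is given, $\theta,u,r,p,\varphi,\psi$ refer to $\theta_{l,b}$, and we set
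\[
\alpha=\theta(0),\quad s=\theta(c),\quad\beta=\theta(l),\quad q=u(c),\quad\lambda=\varphi(c).
\]
The inequality $r>0$ below is the gradient estimate behind Theorem \ref{three}.

\begin{lemma}\label{basic}
Every block has the following properties.
\begin{enumerate}
\item[(i)] $u>0$ on $(0,l)$, $r>0$ on $[0,l]$, and $r=2\alpha^3/\theta^2$ on $[0,c]$.
\item[(ii)] $0<u'\le\theta$ on $(0,c)$, and $1-\beta\le-u'\le1$ on $(c,l)$. Hence $\max u=q\le\beta c$, $(1-\beta)b\le q\le b$, and $u\le l-x$ on $[c,l]$.
\item[(iii)] $0<H<\frac53$, $H\le l\min\{b,c\}^2$, and $2b-H=\int_0^lr>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\theta''>0$ on $(0,c)$ and $\theta''<0$ on $(c,l)$, we have $\theta'>0$ on $(0,l)$. The rest of (i) follows from the second identity in \eqref{ur}. Then $\theta-u^2=(r+u^2)/2>0$, and the first identity gives (ii). For (iii), note that $H\le lq^2$, that $\int_0^lr=2(H+b)-3H$, and that
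\[
H=\int_0^l\frac u\theta\,\theta'\,dx\le\int_0^1\sqrt{\frac{2}{3y}}\,dy=\sqrt{\frac83}<\frac53.\qedhere
\]
\end{proof}

\begin{lemma}\label{deriv}
The function $H$ is smooth, and at every point of $[0,l]$
\begin{equation}\label{grad}
H_b=\lambda-1,\qquad H_l=\theta'p'+\theta(1-\varphi)+m(\varphi-\lambda).
\end{equation}
The function $\varphi/\theta^2$ is decreasing, and $\varphi(0)<1<\varphi(l)$. Moreover, $H(b+c,b)$ is strictly increasing in each of $b$ and $c$.
\end{lemma}

\begin{proof}
Solve the equation with initial data $(\alpha,0)$. Then $\theta'(l)$ is a smooth function of $(\alpha,c,b)$, since it is obtained by composing two smooth flows. Its $\alpha$-derivative is nonzero because the linearized Neumann problem is invertible. Hence $\alpha$ and $H$ depend smoothly on $(l,b)$.

The formula for $H_b$ follows from \eqref{dF}. To compute $H_l$, extend the interval to $(-\varepsilon,l)$, with $m=0$ on the new part. At $\varepsilon=0$, the function $y=\partial_\varepsilon\theta$ solves $-y''+(2\theta-m)y=0$ with $y'(0)=\theta''(0)=\alpha^2$ and $y'(l)=0$. Testing with $p$ gives $\int_0^ly=-\alpha^2p(0)$, so
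\[
H_l=\alpha+\int_0^ly=\alpha(1-\varphi(0)).
\]
This is \eqref{grad} at $x=0$. The expression in \eqref{grad} is continuous at $c$, so it is constant by \eqref{ham}.

By \eqref{psi}, $-(\psi'/\theta)'+\psi=-2u\varphi<0$ on $(0,l)$, and $\psi(0)=\psi(l)=0$. The maximum principle and the Hopf lemma give $\psi<0$ on $(0,l)$ and $\psi'(0)<0<\psi'(l)$. Thus $(\varphi/\theta^2)'=\psi/\theta^2<0$ and $\varphi(0)<1<\varphi(l)$. Evaluating \eqref{grad} at the two endpoints, we obtain $H_l>0$ and $H_l+H_b=(1-\beta)(\varphi(l)-1)>0$.
\end{proof}

A finite or countable family of blocks $(l_i,b_i)$ is \emph{admissible for $(L,B)$} if
\[
\sum_ib_i\le B,\qquad\sum_ic_i\le L-B.
\]
Its \emph{value} is $\sum_iH(l_i,b_i)$. It is \emph{optimal} if no admissible family has a larger value. No matching condition is imposed between the blocks.

The next lemma plays the role of \cite[Theorem 1]{HL}, which concerns $BV$ resources. Its proof rests on the classical conservation of the Pontryagin Hamiltonian; see \cite{N} for a related analysis of the penalized problem.

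\begin{lemma}\label{decomp}
Let $m$ be an optimal control. On each component of $\{\theta'\ne0\}$, the pair $(m,\theta)$ is a translate, possibly reflected, of $(\chi_{(c,l)},\theta_{l,b})$ for some block $(l,b)$. These blocks form an admissible family with value $\int_0^L\theta-B$.
\end{lemma}

\begin{proof}
By \eqref{dF}, $m$ maximizes $\tilde m\mapsto\int\varphi\tilde m$ among admissible resources. So there is $\Lambda>0$ with $m=1$ a.e.\ on $\{\varphi>\Lambda\}$ and $m=0$ a.e.\ on $\{\varphi<\Lambda\}$. Since $\varphi'=0$ a.e.\ on $\{\varphi=\Lambda\}$, the derivative of $(\varphi-\Lambda)_+$ is $m\varphi'$. As $\theta'p'=u\varphi'-u^2\varphi$, identity \eqref{ham} shows that
\[
h:=u\varphi'-u^2\varphi+\theta(1-\varphi)+(\varphi-\Lambda)_+
\]
is constant. At a zero of $u$,
\[
h+(\Lambda-1)\theta=(\varphi-\Lambda)_+-\theta(\varphi-\Lambda)\ge0.
\]
This applies at the minimum and at the maximum of $\theta$. The left side is affine in $\theta$, so it is nonnegative on all of $[0,L]$. Consequently,
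\[
u\varphi'=\Lambda u^2+h+(\Lambda-1)\theta\ge\Lambda u^2\qquad\text{on }\{\varphi=\Lambda\}.
\]

Let $I$ be a component of $\{u>0\}$. Every zero of $\varphi-\Lambda$ in $I$ has positive derivative, so there is at most one. If there were none, then $m\equiv0$ or $m\equiv1$ on $I$, and $\theta''$ would have a strict sign there. This is impossible because $\theta'$ vanishes at both ends of $I$. Thus $m$ switches exactly once in $I$, from $0$ to $1$, and Theorem \ref{unique} identifies $\theta|_I$. Components of $\{u<0\}$ are handled by reflection.

The family is admissible because $\int m=B$ and $\int(1-m)=L-B$. Its value is $\int_0^Lu^2=\int_0^L\theta-B$.
\end{proof}

\begin{lemma}\label{relax}
Let $0<B<L$.
\begin{enumerate}
\item[(i)] An optimal family exists. Every optimal family satisfies $\sum l_i=L$ and $\sum b_i=B$, and each of its nonempty subfamilies is optimal for its own totals.
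\item[(ii)] Suppose that every optimal family consists of identical blocks. Then the optimal controls of \eqref{opt} are exactly the $\chi_k^\pm$ for which $k$ maximizes $kH(L/k,B/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{basic}(iii), $H$ extends continuously by zero to $b=0$ and to $b=l$. Take a maximizing sequence of families, order each by decreasing length, and complete finite families with terms $(0,0)$. The $i$-th term then has $l_i\le L/i$, so $H(l_i,b_i)\le(L/i)^3$. A diagonal subsequence converges term by term. The limit satisfies the constraints by Fatou's lemma, and the values converge by dominated convergence. Discarding degenerate terms leaves an optimal family.

Both constraints are equalities by the strict monotonicity in Lemma \ref{deriv}. A subfamily that was not optimal for its totals could be replaced by a better one.

(ii) By (i), the optimal value is $W=\max_kkH(L/k,B/k)$. The population for $\chi_k^\pm$ is obtained from $\theta_{L/k,B/k}$ by repeated reflection, so its integral is $B+kH(L/k,B/k)$. By Theorem \ref{exist} and Lemma \ref{decomp}, the maximum of $\int_0^L\theta$ is therefore $B+W$, and the family of every optimal control is optimal. That family consists of $k$ identical blocks whose intervals fill $(0,L)$. On each of them $\theta$ runs monotonically between the same values $\alpha<\beta$. Continuity of $\theta$ forces the orientations to alternate, so the control is $\chi_k^+$ or $\chi_k^-$.
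\end{proof}

\section{Concentration of Resources}

In this section we find explicit regions in which $H/b$ increases with $b$, or $H/c$ increases with $c$. In these regions it pays to merge blocks.

\begin{lemma}\label{lemb}
If $b\le l/32$ and $b^3l\le1/8$, then $bH_b>H$.
\end{lemma}

\begin{proof}
We first derive two identities. The function $\kappa^2\theta_{\kappa l,\kappa b}(\kappa x)$ is the population on $(0,l)$ for the resource $\kappa^2\chi_{(c,l)}$. Its integral is $\kappa H(\kappa l,\kappa b)+\kappa^2b$. Differentiating at $\kappa=1$ and using \eqref{dF}, we get $2\int_c^l\varphi=H+lH_l+bH_b+2b$. Since $\lambda=1+H_b$, this reads
\begin{equation}\label{id1}
bH_b-H=lH_l-2\int_c^l(\varphi-\lambda).
\end{equation}

Next, $Y=2\theta+x\theta'$ solves $Y''=2\theta Y$ on $(0,c)$ with $Y'(0)=0$. Testing with $p$ gives $\int_0^cY=(Y'p-Yp')(c)$. By \eqref{grad}, $sq\,p'(c)=H_l+sH_b$, so
\[
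\int_0^c\theta+cs=(1+H_b)(3q+cs)-\Big(c+\frac2q\Big)(H_l+sH_b).
\]
Put $R:=\int_0^cr$. Since $r=3u'-\theta$ on $(0,c)$, we have $R=3q-\int_0^c\theta$, and the last identity becomes
\begin{equation}\label{id2}
\Big(c+\frac2q\Big)H_l=R-\frac{r(c)}qH_b.
\end{equation}

To estimate $R$, let $\varrho(x)=\int_0^xr$ for $0<x\le c$. Since $r=2u'-u^2$, we have $0<\varrho=2u-\int_0^xu^2\le2u$, and
\[
\Big(\frac1\varrho-\frac1{2u}\Big)'=\frac14-r\Big(\frac1{\varrho^2}-\frac1{4u^2}\Big)\le\frac14.
\]
Also $u\sim\alpha x$ as $x\to0$, so $1/\varrho-1/(2u)\to0$. Therefore
\begin{equation}\label{Rb}
\frac4{c+2/q}\le R\le2q.
\end{equation}

Now suppose, for contradiction, that $bH_b\le H$. Then $\lambda<3$ and $H_b\le H/q$ by Lemma \ref{basic}. On $(0,c)$ the function $\theta'$ is convex and $r=2\alpha^3/\theta^2$, so
\[
r(c)\frac{u(x)^2}{q^2}=r(x)\frac{\theta'(x)^2}{\theta'(c)^2}\le r(x)\frac{x^2}{c^2}.
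\]
Since $r$ decreases on $(0,c)$, we have $c\,r(c)\le R$, and Chebyshev's integral inequality gives $\int_0^cr\,x^2/c^2\le R/3$. Hence
\[
\frac{r(c)}qH_b\le r(c)\int_0^l\frac{u^2}{q^2}\le\frac R3+b\,r(c)\le\Big(\frac13+\frac bc\Big)R.
\]
As $b/c\le1/31$, \eqref{id2} and \eqref{Rb} yield
\begin{equation}\label{Hl}
H_l\ge\frac{59}{93}\cdot\frac4{(c+2/q)^2}.
\end{equation}

The hypotheses give $b^4\le1/256$, so $b\le1/4$. Since $u\le l-x$ on $[c,l]$,
\begin{equation}\label{growth}
\theta(x)^2/s^2\le e^{b^2-(l-x)^2}\qquad\text{on }[c,l].
\end{equation}
Moreover, $2s=3q^2+r(c)\le3b^2+2b/c$. Thus $\beta\le(\frac3{32}+\frac1{31})e^{1/32}<\frac17$, and so $q\ge6b/7$. It follows that
\[
\frac{b^3}l\Big(c+\frac2q\Big)^2\le\Big(\sqrt{b^3l}+\frac73\sqrt{\frac bl}\Big)^2\le\frac{169}{288}.
\]
By \eqref{Hl}, $lH_l\ge4\cdot\frac{59}{93}\cdot\frac{288}{169}\,b^3>4.3\,b^3$.

On the other hand, $\varphi\le\lambda\theta^2/s^2$ on $[c,l]$ by Lemma \ref{deriv}. Using \eqref{growth},
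\[
2\int_c^l(\varphi-\lambda)\le6\int_0^b\big(e^{b^2-y^2}-1\big)\,dy\le4e^{b^2}b^3<4.3\,b^3.
\]
Then \eqref{id1} gives $bH_b>H$, a contradiction.
\end{proof}

\begin{lemma}\label{lemc}
If $c\le1/7$, then $cH_l>H$.
\end{lemma}

\begin{proof}
Multiply $(\psi'/\theta)'-\psi=2u\varphi$ by $\theta'$ and integrate by parts over $(0,l)$. This gives
\[
2\int_0^l\theta\varphi u^2=\int_0^lm\psi'=-\psi(c)=\int_0^c\theta(1-\varphi).
\]
Integrating \eqref{grad} over $(0,c)$, we obtain
\begin{equation}\label{id3}
cH_l=2\int_0^l\theta\varphi u^2+\int_0^c\theta'p'.
\end{equation}

Let $t=\log(\beta/\alpha)$. The equation on $(c,l)$ gives
\[
s^2q^2=2\int_s^\beta y(1-y)\,dy\ge\frac{2s}\beta\int_s^\beta(\beta-y)\,dy=\frac{s(\beta-s)^2}\beta.
\]
Hence $\log(\beta/s)\le(\beta-s)/\sqrt{s\beta}\le q\le\beta c$. Also $\log(s/\alpha)=\int_0^cu\le\beta c^2/2$. Therefore $t\le\beta(c+c^2/2)<\beta/6$.

By Lemma \ref{deriv}, $\varphi\ge\theta^2/\beta^2\ge e^{-2t}$, and so $\theta\varphi\ge\beta e^{-3t}\ge\beta(1-3t)$. On $(0,c)$ we have $p''=2\varphi-1\ge1-4t>0$ and $u\le x\theta$. Thus
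\[
\theta'p'\ge(1-4t)x\theta u\ge(1-4t)u^2\qquad\text{on }(0,c).
\]
Lemma \ref{basic}(ii) gives $\int_0^cu^2\ge q^3/(3\beta)$ and $\int_c^lu^2\le q^3/(3(1-\beta))$, so $\int_0^cu^2\ge(1-\beta)H$. Inserting these bounds in \eqref{id3}, we conclude that
\[
\frac{cH_l}H\ge2\beta(1-3t)+(1-\beta)(1-4t)\ge1+\beta-6t>1.\qedhere
\]
\end{proof}

\begin{corollary}\label{single}
Suppose that $B\le L/32$ and $B^3L\le1/8$, or that $L-B\le1/7$. Then the only optimal family is the single block $(L,B)$.
\end{corollary}

\begin{proof}
Let $(l_i,b_i)$ be an optimal family. In the first case, $H(L,b)/b$ increases on $(0,B]$ by Lemma \ref{lemb}. With Lemma \ref{deriv}, this gives
\[
H(l_i,b_i)\le H(L,b_i)\le\frac{b_i}BH(L,B).
\]
In the second case, $H(B+c,B)/c$ increases on $(0,L-B]$ by Lemma \ref{lemc}, so
\[
H(l_i,b_i)\le H(B+c_i,B)\le\frac{c_i}{L-B}H(L,B).
\]
If the family has more than one block, the first inequality in either chain is strict. Its value is then less than $H(L,B)$, which is impossible.
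\end{proof}

\section{Optimal Controls for Small Mean Resource}

In this section we prove the main results. For a block, write
\[
D(l,b):=2b-H(l,b)=\int_0^lr,\qquad\sigma:=b^2,\qquad w:=\frac1{bl}.
\]
Note that $\sigma w=b/l$ and $\sigma/w=b^3l$. The deficit $D$ is positive, and it decreases in $l$. By Lemma \ref{relax}(i), an optimal family minimizes $\sum D(l_i,b_i)$ among families with totals $(L,B)$. We set $\omega:=\sqrt3\pi$.

\begin{lemma}\label{expand}
There is a function $G$, real analytic near $(0,0)$, such that $D(l,b)=b\,G(\sigma,w)$ whenever $\sigma$ and $w$ are small, and
\[
G(\sigma,w)=2\sigma+\omega w+O(\sigma^2+w^2).
\]
\end{lemma}

\begin{proof}
We construct blocks from two small parameters $s,\tau>0$. Solve $\theta''=\theta^2$ with $\theta(0)=\alpha:=\tau^2s$ and $\theta'(0)=0$, up to the point $c$ at which $\theta=s$. The function $z=\sqrt{\alpha/\theta}$ satisfies $r=2\alpha z^4$ and $z'=-\sqrt{\alpha(1-z^6)/6}$. Hence
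\[
q^2=\tfrac23s(1-\tau^6),\qquad c=\frac{I(\tau)}{\tau\sqrt s},\qquad\int_0^cr=\tau\sqrt s\,J(\tau),
\]
where
\[
I(\tau)=\sqrt6\int_\tau^1\frac{dz}{\sqrt{1-z^6}},\qquad J(\tau)=2\sqrt6\int_\tau^1\frac{z^4\,dz}{\sqrt{1-z^6}}.
\]
Both functions are analytic at $0$. Evaluating the beta integrals and using the reflection formula, we find
\[
I(0)J(0)=\frac\pi3\cdot\frac{\Gamma(1/6)\Gamma(5/6)}{\Gamma(2/3)\Gamma(4/3)}=\sqrt3\pi=\omega.
\]

Continue the solution with $m=1$ until $u$ vanishes, and call that point $l=c+b$. On $(c,l)$, use $y=u/q\in[0,1]$ as the variable and write $\theta=s\Theta(y)$. By \eqref{ur},
\[
\frac{d\Theta}{dy}=-\frac{q^2y\Theta}N,\qquad\Theta(1)=1,\qquad N:=1-s\Theta+q^2y^2.
\]
For $(s,\tau)$ near $(0,0)$, this problem has a solution on $[0,1]$ that is analytic in $(s,\tau)$, with $\Theta=N=1$ when $s=0$. Therefore
\[
b=q\int_0^1\frac{dy}N=\sqrt s\,U(s,\tau),\qquad
\int_c^lr=q\int_0^1\frac{2s\Theta-3q^2y^2}N\,dy=b^3V(s,\tau),
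\]
where $U$ and $V$ are analytic, $U(0,0)=\sqrt{2/3}$ and $V(0,0)=2$.

By Theorem \ref{unique}, the function we have constructed is $\theta_{l,b}$. For this block,
\[
\sigma=sU^2,\qquad w=\frac\tau{U(I+\tau sU)},\qquad\frac Db=\sigma V+wJ(I+\tau sU).
\]
The map $(s,\tau)\mapsto(\sigma,w)$ is an analytic diffeomorphism near the origin, and it preserves the sign of each coordinate. So every block with small $\sigma$ and $w$ is obtained in this way, and the last formula defines $G$.
\end{proof}

Fix $\varepsilon_0\in(0,1)$ so small that Lemma \ref{expand} applies for $0<\sigma,w\le\varepsilon_0$, and that in this range
\begin{equation}\label{G}
\sigma+w\le G\le6(\sigma+w),\qquad(\sigma\partial_\sigma-w\partial_w)^2G>0.
\end{equation}
On functions of $(\sigma,w)$ we have $b\partial_b=2\sigma\partial_\sigma-w\partial_w$ and $l\partial_l=-w\partial_w$. These operators preserve the class of analytic functions that are $O(\sigma^2+w^2)$. Hence, in the same range,
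\begin{equation}\label{C2}
\Big|b^il^j\,\partial_b^i\partial_l^j\Big(D-2b^3-\frac\omega l\Big)\Big|\le Cb(\sigma^2+w^2)\qquad(i+j\le2).
\end{equation}
The next lemma shows that every block with a small relative deficit lies in this range.

\begin{lemma}\label{lower}
If $D(l,b)<\varepsilon_0b/4$, then $\sigma,w\le\varepsilon_0$ and $\sigma+w\le D/b$.
\end{lemma}

\begin{proof}
If $b\ge1$, then $D>2b-\frac53\ge b/3$. So $b<1$. By Lemma \ref{basic}, $\beta\ge s\ge\frac32q^2\ge\frac32(1-\beta)^2b^2$. Whether or not $\beta\le\frac12$, it follows that $\beta\ge\frac38b^2$. On $(c,l)$, \eqref{ur} gives $r'=2u(3-r)\le6(l-x)$. Hence
\[
r\ge2\beta-3(l-x)^2\ge\tfrac34b^2-3(l-x)^2.
\]
Integration over $(l-b/2,l)$ gives $D\ge b^3/4$, and so $\sigma<\varepsilon_0$. If $w>\varepsilon_0$, then $D(l,b)\ge D(1/(\varepsilon_0b),b)\ge\varepsilon_0b$ by \eqref{G}, contrary to the hypothesis. The last assertion now follows from \eqref{G}.
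\end{proof}

We also need a competitor. Write $a=B/L$. Suppose that $4\sqrt a\le\varepsilon_0$ and $B^3L>1/8$, and take $k=\lceil(B^3L)^{1/4}\rceil$. The block $(L/k,B/k)$ has $\sigma w=a$ and $\frac1{16}\le\sigma/w\le1$. Thus $\sigma\le\sqrt a$ and $w\le4\sqrt a$, and \eqref{G} gives $kD(L/k,B/k)\le30B\sqrt a$. Together with Corollary \ref{single}, this shows that for small $a$, every optimal family with at least two blocks satisfies
\begin{equation}\label{upper}
B^3L>\frac18,\qquad\sum_iD(l_i,b_i)\le30B\sqrt a.
\end{equation}
Below, $D_i,\sigma_i,w_i$ denote the quantities attached to $(l_i,b_i)$.

\begin{lemma}\label{pair}
There is an absolute constant $a_1>0$ such that, if $B/L\le a_1$ and an optimal family for $(L,B)$ has exactly two blocks, then they are identical.
\end{lemma}

\begin{proof}
Let $a=B/L$ be small, and assume $b_1\ge B/2$. By \eqref{upper}, $D_1\le60b_1\sqrt a$. Lemma \ref{lower} gives $\sigma_1+w_1\le60\sqrt a$. Since $B^4=aB^3L>a/8$ and $B^2\le4\sigma_1$, we have
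\begin{equation}\label{size}
\sqrt{a/8}\le B^2\le240\sqrt a,\qquad(8a)^{-1/2}\le BL\le240\,a^{-1/2}.
\end{equation}

For $b_1\le b\le B$, the block $(l_1,b)$ has $\sigma,w\le240\sqrt a$, so $D_b(l_1,b)\le C\sqrt a$ by \eqref{C2}. Comparing the pair with the single block $(L,B)$, we obtain
\[
D_1+D_2\le D(L,B)\le D(l_1,B)\le D_1+Cb_2\sqrt a.
\]
Thus Lemma \ref{lower} also applies to the second block, and $w_2\le C\sqrt a$. By \eqref{size}, there is an absolute $\delta>0$ such that $b_il_i\ge\delta BL$ for $i=1,2$. Since $b_i\le B$ and $l_i\le L$, both blocks lie in the rectangle
\[
Q=[\delta L,L]\times[\delta B,B].
\]

By \eqref{size}, both $\sigma$ and $w$ lie between two positive absolute multiples of $\sqrt a$ throughout $Q$. For small $a$, every point of $Q$ is therefore a block to which \eqref{C2} applies, and
\[
\frac1b\begin{pmatrix}l^2D_{ll}&lbD_{lb}\\ lbD_{lb}&b^2D_{bb}\end{pmatrix}
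=\begin{pmatrix}2\omega w&0\\0&12\sigma\end{pmatrix}+O(a)
\]
is positive definite. So $D$ is strictly convex on $Q$. If the blocks were different, we would have $2D(L/2,B/2)<D_1+D_2$, which contradicts optimality.
\end{proof}

From now on, fix an integer $n$ with $nH(2,1)>10/3$.

\begin{lemma}\label{equal}
There is an absolute constant $a_2>0$ such that, if $B/L\le a_2$, then every optimal family for $(L,B)$ consists of identical blocks.
\end{lemma}

\begin{proof}
Let $a=B/L$ be small, and suppose the family has at least two blocks. By \eqref{upper}, one of them, say the first, has $D_1\le30b_1\sqrt a$. Lemma \ref{lower} gives $b_1<1$ and
\[
l_1=\frac1{w_1\sqrt{\sigma_1}}\ge(30\sqrt a)^{-3/2}.
\]
Choose $a_2$ so small that this forces $l_1\ge\max\{n+1,n/a_1\}$.

Let $j\ne1$, and put $L'=l_1+l_j$ and $B'=b_1+b_j$. By Lemma \ref{relax}(i), the blocks $1$ and $j$ form an optimal family for $(L',B')$. Its value is less than $10/3$ by Lemma \ref{basic}(iii). Hence the family of $n$ copies of $(2,1)$ is not admissible for $(L',B')$. As $L'-B'\ge l_1-b_1\ge n$, we must have $B'<n$. Then $B'/L'\le n/l_1\le a_1$, and Lemma \ref{pair} gives $(l_j,b_j)=(l_1,b_1)$.
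\end{proof}

It remains to determine the number of blocks.

\begin{proof}[Proof of Theorem \ref{main}]
We take $m_*\le\min\{a_2,1/32\}$, and decrease it finitely many times below. Define
\[
f(t):=\frac{D(e^t,m_0e^t)}{m_0e^t},\qquad\text{so that}\qquad
\frac{F_\mu(\chi_k^\pm)}{m_0|\Omega|}=3-f\Big(\log\frac Lk\Big).
\]
By Lemmas \ref{relax}(ii) and \ref{equal}, the optimal controls are the $\chi_k^\pm$ for which $k$ minimizes $f(\log(L/k))$.

The block $(e^t,m_0e^t)$ has $\sigma=m_0^2e^{2t}$ and $w=m_0^{-1}e^{-2t}$. Consider the intervals
\[
T=\{t:\sigma,w\le\varepsilon_0\},\qquad T_*=\{t:\tfrac18\le\sigma/w\le48\}.
\]
Outside $T$ we have $f\ge\varepsilon_0/4$, by Lemma \ref{lower}. On $T$ we have $f=G(\sigma,w)$ and $\partial_t=2(\sigma\partial_\sigma-w\partial_w)$, so $f''>0$ by \eqref{G}. On $T_*$, both $\sigma$ and $w$ are comparable to $\sqrt{m_0}$. For small $m_*$ it follows that $T_*\subset T$ and that
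\begin{equation}\label{fprime}
f<\frac{\varepsilon_0}4,\qquad f'=4\sigma-2\omega w\big(1+O(\sqrt{m_0})\big)\qquad\text{on }T_*.
\end{equation}
Since $2<\omega/2<3$, the derivative $f'$ vanishes at a point $t_*$ where $2<\sigma/w<3$. In particular, $[t_*-\log2,t_*+\log2]\subset T_*$. Strict convexity on $T$ and the lower bound outside $T$ show that, for $t\in T_*$,
\begin{equation}\label{mono}
f(t')>f(t)\qquad\text{if }\ t'<t\le t_*\ \text{ or }\ t_*\le t<t'.
\end{equation}

Put $l_*=e^{t_*}$, and suppose first that $L\le l_*$. If $B^3L\le1/8$, then $k=1$ is the only minimizer by Corollary \ref{single}. Otherwise $\log L\in T_*$, and the same conclusion follows from \eqref{mono}.

Now suppose that $jl_*\le L\le(j+1)l_*$ for some integer $j\ge1$. Then
\[
l_*/2\le L/(j+1)\le l_*\le L/j\le2l_*,
\]
so \eqref{mono} leaves only $k=j$ and $k=j+1$. On this range of $L$, the difference
\[
f\Big(\log\frac Lj\Big)-f\Big(\log\frac L{j+1}\Big)
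\]
is strictly increasing, negative at the left endpoint, and positive at the right endpoint. Let $L_j\in(jl_*,(j+1)l_*)$ be its zero, and set $L_0=0$. Then $k$ is a minimizer if and only if $L_{k-1}\le L\le L_k$. This proves the classification, with $\mu_k=|\Omega|^2/L_k^2$.

The integral of $f'$ from $\log(L_k/(k+1))$ to $\log(L_k/k)$ is zero. By \eqref{fprime},
\[
2m_0^2L_k^2\,\frac{2k+1}{k^2(k+1)^2}=\omega\,\frac{2k+1}{m_0L_k^2}\big(1+O(\sqrt{m_0})\big),
\]
with a constant independent of $k$. This gives \eqref{muk}. Finally, $f$ has its global minimum at $t_*$, and this value is realized by $k=1$ when $L=l_*$. Since $\sigma w=m_0$,
\[
f(t_*)=\min_{T_*}(2\sigma+\omega w)+O(m_0)=\sqrt{8\omega m_0}+O(m_0),
\]
which is \eqref{value}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conc}]
We have $B^3L=m_0^3|\Omega|^4/\mu^2$ and $L-B=(1-m_0)|\Omega|/\sqrt\mu$. So the two conditions in (i) are those of Corollary \ref{single}, and Lemma \ref{relax}(ii) applies. The condition with the factor $9000$ implies the first of them when $m_0\le1/32$. It implies the second when $m_0\ge1/32$, because $49\cdot32^{3/2}<9000$.

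For (ii), decrease $m_*$ so that the last factor in \eqref{muk} is at least $1/2$. If $m_0<m_*$ and $\varepsilon_*$ is small, then $\mu<\mu_1$, and Theorem \ref{main} gives the claim. If $m_0\ge m_*$, the hypothesis yields $L-B\ge\varepsilon_*^{-1/2}$ and $B\ge m_*\varepsilon_*^{-1/2}$. For small $\varepsilon_*$, both are at least $n$. By Lemmas \ref{basic} and \ref{deriv},
\[
nH(L/n,B/n)\ge nH(2,1)>H(L,B).
\]
Thus $F_\mu(\chi_n^+)>F_\mu(\chi_1^\pm)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
The lower bound restates the first condition of Theorem \ref{conc}(i). For the asymptotic formula, \eqref{muk} gives
\[
\frac{\mu_1}\mu=\Big(\frac{m_0}{\bar m}\Big)^{3/2}\big(1+O(\sqrt{m_0})\big),\qquad\bar m:=(2\omega)^{1/3}\nu^{2/3}.
\]
Fix a large absolute constant $K$, and let $\nu$ be small. If $m_0\le\bar m(1-K\nu^{1/3})$, then $\mu_1<\mu$, so the optimal controls are concentrated. If $m_0=\bar m(1+K\nu^{1/3})$, then $\mu_1>\mu$, so they are not. Hence $|m_1/\bar m-1|\le K\nu^{1/3}$.
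\end{proof}

\end{document}
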